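\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\numberwithin{equation}{section}

\title[A Laplace Principle for Risk-sensitive Games]
{A Laplace Principle and the Vanishing Discount Limit for Zero-sum Risk-sensitive Games without Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider zero-sum games for continuous time Markov chains with compact action sets. The state space is either finite, or countable with a Lyapunov condition and a small cost condition. No irreducibility is assumed. Let $X$ be the normalized discounted vector cost and $\Phi$ a Lipschitz function. We prove that the upper and lower values of $\alpha\ln E e^{\Phi(X)/\alpha}$ have a common limit as the discount rate $\alpha$ tends to zero. The limit is the unique solution of a finite system of Hamilton-Jacobi equations, coupled only through the order of the unknowns. In particular, the normalized discounted risk-sensitive value converges, although the risk-neutral one need not. Its limit solves a differential equation in the risk parameter and is not determined by the ergodic values. The small cost condition is sharp. For finite state spaces we also obtain the exponential rate of the minimax probability of a large loss.
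\end{abstract}

\maketitle

\noindent
{\it Key words:} Risk-sensitive game, vanishing discount, multichain model, large deviations, viscosity solution.

\vspace{3mm}
\noindent
{\it 2020 Mathematics Subject Classification.} Primary 91A15, Secondary 60F10, 49L25, 93E20.

\section{Introduction}

Our starting point is the work of Ghosh, Suresh Kumar and Pal \cite{GKP} on zero-sum risk-sensitive games for continuous time Markov chains. They show that the discounted game has a value $\beta(\alpha,\theta,i)$. By a separate argument they show that the ergodic game has a value, under irreducibility, a Lyapunov condition and a small cost condition. The ergodic result is extended to unbounded rates in \cite{GGPP}, again for irreducible chains; see \cite{BB} for a survey. Two questions remain. Does $\alpha\beta(\alpha,\theta,i)$ converge as $\alpha\to0$, and how is the limit related to the ergodic game? And, since the model is meant for an investor facing a hostile market, how small can the minimizer make the probability of a large loss?

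For risk-neutral games the first question is classical. The limit exists when states and actions are finite \cite{BK}. With compact action sets it can fail to exist, even with four states \cite{Vig}.

In the risk-sensitive case, vanishing discount limits are known in discrete time under communication or mixing assumptions, for chains \cite{CC}, decision processes \cite{CH18,BPS} and games \cite{CH19}. For a communicating chain the limit is the mean of the ergodic cost over the risk parameter \cite{CC}. Reducible uncontrolled chains are studied in \cite{BCC}, with a normalization designed to recover the ergodic cost. The multichain result of \cite{CH11} concerns one player and a different, recursive, kind of discounting. Growth rates of reducible min-max operators are obtained in \cite{BGV} when the operator is definable in an o-minimal structure. The second question belongs to large deviations for two time scale systems \cite{Fr,FK} and to singular perturbations of Isaacs equations \cite{AB}. There one normally assumes that the fast motion is ergodic, so that it disappears in the limit.

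We answer both questions through one limit theorem, Theorem \ref{main}. It needs no communication assumption, and no regularity in the actions beyond continuity. It covers every Lipschitz function $\Phi$ of a vector of accumulated costs; the criteria of \cite{GKP} correspond to linear $\Phi$. The state of the chain does not disappear in the limit. We obtain instead the system
\begin{equation}\label{system}
\partial_t w_i+\Lambda\big(k(t)\nabla_x w_i\cdot r;\ i,\ \{j:w_j>w_i\},\ \{j:w_j<w_i\}\big)=0 .
\end{equation}
Here $k$ is the discount function and $r$ the running cost. The number $\Lambda(c;i,A,Z)$ is a principal eigenvalue of the game with running cost $c$ and initial state $i$, in which the minimizer must avoid $A$ and the chain is killed on $Z$. The coupling in \eqref{system} is discontinuous, and $\Lambda$ may be infinite. We obtain uniqueness by using a notion of viscosity solution which tests several tied components at once. To our knowledge the theorem is new even for linear $\Phi$ and finitely many states and actions.

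Several ingredients come from earlier work. The definition of $\Lambda$ is of Collatz-Wielandt type, as in \cite{GG,CH05}. Our strategies are a form of the elementary strategies of S\^{\i}rbu \cite{Si}, whom we also follow in comparing the amounts that the two players can guarantee. The comparison uses the doubling of variables of \cite{CL}. Its treatment of the maximizing states is in the spirit of \cite{SV}.

Section 2 describes the model and the criteria. Section 3 studies $\Lambda$ and relates it to the ergodic game. Section 4 contains the main theorem. We apply it to the discounted game in Section 5 and to loss probabilities in Section 6. Section 7 has some closing remarks.

\section{Problem Description}

Let $S$ be finite or countable, let $U_1,U_2$ be compact metric spaces, and put $V_n=\mathcal P(U_n)$, $U=U_1\times U_2$ and $V=V_1\times V_2$. Player 1 minimizes and player 2 maximizes. The data are rates $\pi_{ij}:U\to\mathbb R$ and a running cost $r:S\times U\to\mathbb R^d$. Functions on $U$ are extended to $v=(v_1,v_2)\in V$ by integration against $v_1\otimes v_2$. The following conditions are always in force.
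\begin{itemize}
\item The $\pi_{ij}$ are continuous, $\pi_{ij}\ge0$ for $j\neq i$, $\sum_j\pi_{ij}=0$, and $-\pi_{ii}\le M<\infty$.
\item The cost $r$ is bounded and continuous.
\item {\bf (A1)} There are $b,\delta>0$, a finite set $C\subset S$ and $W:S\to[1,\infty)$ such that
\[
\sum_j\pi_{ij}(v)W(j)\le-2\delta W(i)+bI_C(i),\qquad i\in S,\ v\in V .
\]
\end{itemize}
Condition (A1) is the Lyapunov condition of \cite{GKP}, without the requirement $W\to\infty$. It survives any finite enlargement of $C$, so there is no loss in considering only initial states in $C$. If $S$ is finite, (A1) holds for \emph{every} $\delta$, with $C=S$, $W\equiv1$ and $b=2\delta$.

We use the following notation and terminology.
\begin{itemize}
\item $\|\cdot\|$ is the supremum norm, and $0\cdot\infty=0$.
\item $K$ is the closed convex hull of the range of $r$.
\item A stationary strategy of player $n$ is a map $S\to V_n$.
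\item The game is \emph{irreducible} if the chain is irreducible under every pair of stationary strategies. We assume this only where we say so.
\end{itemize}

Let $\alpha>0$. An \emph{$\alpha$-play from $i$} is a filtered probability space with an adapted c\`adl\`ag $S$-valued process $Y$ and a predictable $V$-valued process $v$, such that $Y(0)=i$ and jumps to $j\ne Y(s-)$ occur with intensity $\alpha^{-1}\pi_{Y(s-)j}(v(s))$. Thus $1$-plays describe the controlled chain under arbitrary nonanticipating behaviour. An $\alpha$-play is the same thing on the slow time scale $s=\alpha t$. We write $r_s=r(Y(s),v(s))$, and likewise $c_s$ for any other running cost $c$.

\subsection{Discounted and Ergodic Cost Criteria}
For these criteria $d=1$, $r\ge0$ and $\theta>0$. The discounted and ergodic costs of a $1$-play are
\[
\frac1\theta\ln E\,e^{\theta\int_0^\infty e^{-\alpha t}r_t\,dt}
\qquad\text{and}\qquad
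\limsup_{T\to\infty}\frac1{\theta T}\ln E\,e^{\theta\int_0^Tr_t\,dt}.
\]
By \cite[Theorem 3.1]{GKP}, the discounted game has a value $\beta(\alpha,\theta,i)$ and a saddle point in Markov strategies. These strategies are selectors of the Hamilton-Jacobi-Isaacs equation. Their optimality is verified by It\^o's formula, so each guarantees $\beta(\alpha,\theta,i)$ in every play in which it is used.

\subsection{Nonlinear Cost Criterion}
Fix $T\in(0,\infty]$ and a nonincreasing integrable function $k:[0,\infty)\to[0,1]$ which is continuous on $[0,T)$ and zero on $[T,\infty)$. The main examples are $k(t)=e^{-t}$ and $k=I_{[0,1)}$. Fix also $\Phi:\mathbb R^d\to\mathbb R$. For $z=(t,x)\in[0,\infty)\times\mathbb R^d$ and an $\alpha$-play, set
\[
X_z=x+\int_0^\infty k(t+s)\,r_s\,ds,\qquad
J_\alpha(z)=\alpha\ln E\,e^{\Phi(X_z)/\alpha}.
\]
In the original time scale, $X_{(0,0)}$ is $\alpha\int_0^\infty e^{-\alpha t}r_t\,dt$ in the first example. In the second it is the average cost over the horizon $1/\alpha$. Our small cost condition is:

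\smallskip
\noindent{\bf (A2)} $\Phi$ is Lipschitz with a constant $\theta$ such that $R:=\theta\operatorname{diam}K<2\delta$.
\smallskip

For finite $S$, every Lipschitz $\Phi$ satisfies (A2).

The players observe the state and the accumulated cost $Q(s)=\int_0^sr_u\,du$. We define \emph{finite-phase strategies} recursively. One of depth $0$ is a stationary strategy. One of depth $n+1$ uses a stationary strategy up to a stopping time $\tau$ of the path $(Y,Q)$. It then selects, as a Borel function of the path up to $\tau$, one of finitely many strategies of depth at most $n$, and applies it to $(Y(\tau+\cdot),Q(\tau+\cdot)-Q(\tau))$. This description does not involve $\alpha$. A finite-phase strategy generates a play against any finite-phase or Markov strategy of the opponent: one constructs it from each switching time to the next.

The amounts that the players can guarantee for all small $\alpha$ are
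\[
w_i^+(z)=\inf_{\sigma_1}\ \limsup_{\alpha\to0}\ \sup J_\alpha(z),\qquad
w_i^-(z)=\sup_{\sigma_2}\ \liminf_{\alpha\to0}\ \inf J_\alpha(z).
\]
Here $\sigma_n$ runs over the finite-phase strategies of player $n$. The inner supremum and infimum are over all $\alpha$-plays from $i$ in which that player follows $\sigma_n$. Since any two such strategies generate a play, $w^-\le w^+$.

\section{Analysis of Ergodic Cost Criterion}

Let $c:S\times U\to\mathbb R$ be bounded and continuous, and put $c^*=\sup c$. For $g:S\to[0,\infty]$ and $j$ with $g(j)<\infty$, define
\[
L_vg(j)=\sum_l\pi_{jl}(v)g(l)+c(j,v)g(j),\qquad
Hg(j)=\inf_{v_1\in V_1}\sup_{v_2\in V_2}L_vg(j).
\]
By Fatou's lemma, $L_vg(j)$ is jointly lower semicontinuous in $v$ and $g$, with pointwise convergence for $g$. In particular the infimum is attained. The operator $H$ is positively homogeneous and has three further properties.
\begin{itemize}
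\item[(H1)] If $f\le g$ and $f(j)=g(j)<\infty$, then $Hf(j)\le Hg(j)$.
\item[(H2)] $H(g+aW)\le Hg+a(c^*-2\delta)W+abI_C$ for $a\ge0$.
\item[(H3)] If $g_n\uparrow g$ and $g(j)<\infty$, then $Hg(j)\le\liminf_nHg_n(j)$.
\end{itemize}
The first is clear, and the second follows from (A1). For the third, take a convergent subsequence of minimizers $v_1$ and use lower semicontinuity.

We shall use Dynkin's formula in the following form. In an $\alpha$-play, the process
\begin{equation}\label{mart}
\exp\Big(\frac1\alpha\int_0^s(c_u-\lambda)\,du\Big)\,g(Y(s))
\end{equation}
is a supermartingale as long as $L_{v(s)}g\le\lambda g<\infty$ at the current state. During this time the chain does not jump to $\{g=\infty\}$. For unbounded $g$, note that $\sum_{l\ne j}\pi_{jl}g(l)$ is then at most a constant times $g(j)$. One may therefore stop at the $n$th jump and apply Fatou's lemma. If $g$ is bounded, \eqref{mart} is a submartingale as long as $L_{v(s)}g\ge\lambda g$. Taking $g=W$ and $c=0$, we obtain
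\begin{equation}\label{return}
E\big[e^{2\delta(\tau'-\tau)/\alpha}\,\big|\,\mathcal F_\tau\big]\le W(Y(\tau)),
\qquad \tau'=\inf\{s\ge\tau:Y(s)\in C\},
\end{equation}
for every finite stopping time $\tau$.

\begin{definition}\label{defL}
A \emph{triple} $(i,A,Z)$ consists of a state $i\in C$ and two disjoint sets $A,Z\subset C\setminus\{i\}$. We let $\Lambda(c;i,A,Z)$ be the infimum of all real $\lambda$ for which some $g:S\to[1,\infty]$ satisfies
\[
g(i)<\infty,\qquad g=\infty\text{ on }A,\qquad Hg\le\lambda g\text{ on }\{g<\infty\}\setminus Z .
\]
The infimum of the empty set is $+\infty$.
\end{definition}

Directly from the definition, $\Lambda\ge-M-\|c\|$, and $\Lambda$ is nondecreasing in $A$ and nonincreasing in $Z$. Also
\begin{equation}\label{lipL}
\Lambda(c;i,A,Z)\le\Lambda(c';i,A,Z)+\|c-c'\|.
\end{equation}
The definition refers only to what player 1 can achieve. The next lemma shows that player 2 can enforce the same rate.

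\begin{lemma}\label{dual}
Let $(i,A,Z)$ be a triple, let $\Lambda=\Lambda(c;i,A,Z)$, and let $\lambda>c^*-2\delta$.

{\rm(a)} If $\lambda>\Lambda$, there are a function $g\ge W$ and a stationary strategy $\bar v_1$ such that $g(i)<\infty$, $g=\infty$ on $A$, and
\[
L_{\bar v_1(j),v_2}\,g(j)\le\lambda g(j),\qquad j\in\{g<\infty\}\setminus Z,\quad v_2\in V_2 .
\]

{\rm(b)} If $\lambda<\Lambda$, there are a finitely supported $f:S\to[0,\infty)$ and a stationary strategy $\bar v_2$ such that $f(i)>0$, $f=0$ on $Z$, and
\[
L_{v_1,\bar v_2(j)}\,f(j)\ge\lambda f(j),\qquad j\in S\setminus A,\quad v_1\in V_1 .
\]
\end{lemma}

\begin{proof}
(a) Let $g_0$ be as in Definition \ref{defL} for some $\lambda_0<\lambda$. Put $g=Ng_0+W$, where $N(\lambda-\lambda_0)\ge b$. By (H2),
\[
Hg\le N\lambda_0g_0+\lambda W+b\le\lambda g\quad\text{on }\{g<\infty\}\setminus Z.
\]
Take for $\bar v_1$ a minimizing selector.

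(b) Fix $\mu\in(\lambda,\Lambda)$ and $m>M+\|c\|+|\mu|$. The map $u\mapsto Hu+mu$ is order preserving. Choose finite sets $S_n\uparrow S$ containing $C$. Let $u_0=0$, and for $n\ge1$ let
\[
u_n=\begin{cases}
n&\text{on }A,\\
(1+Hu_{n-1}+mu_{n-1})/(m+\mu)&\text{on }S_n\setminus(A\cup Z),\\
0&\text{elsewhere.}
\end{cases}
\]
By induction, $u_n$ increases to a limit $u:S\to[0,\infty]$. The inequality $u_n\le u_{n+1}$ gives
\begin{equation}\label{un}
Hu_n\ge\mu u_n-1\quad\text{on }S\setminus(A\cup Z).
\end{equation}
By (H3), $Hu\le\mu u-1$ on $\{u<\infty\}\setminus Z$. Hence, by (H2), the function $g=bu+W$ satisfies $Hg\le\mu g$ on that set. It is infinite on $A$. Since $\mu<\Lambda$, we must have $u(i)=\infty$.

Choose $N$ such that $N(\mu-c^*+2\delta)\ge1$ and $N$ exceeds every finite value of $u$ on $C$. Put $f_n=(u_n-NW)^+$. This function has finite support and vanishes on $Z$. Let $j\notin A$.

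If $f_n(j)=0$, then $Hf_n(j)\ge0=\lambda f_n(j)$. If $f_n(j)>0$, then $u_n\le f_n+NW$ with equality at $j$. In that case \eqref{un}, (H1) and (H2) give
\[
Hf_n(j)\ge\mu u_n(j)-1-N(c^*-2\delta)W(j)-NbI_C(j)\ge\mu f_n(j)-NbI_C(j).
\]
On $C$, the function $f_n$ can be positive only at the finitely many states where $u=\infty$. At these states, which include $i$, it tends to infinity. So for large $n$ we have $f_n(i)>0$ and $Hf_n\ge\lambda f_n$ on $S\setminus A$. Take $f=f_n$.

Since $f$ has finite support, $L_vf(j)$ is continuous and affine in each of $v_1,v_2$. The minimax theorem \cite{Fan} now provides $\bar v_2$.
\end{proof}

\begin{corollary}\label{erg}
Let $d=1$, $r\ge0$ and $\theta\|r\|<2\delta$. The ergodic game from $i\in C$ has the value
\[
\rho(\theta,i)=\theta^{-1}\Lambda(\theta r;i,\emptyset,\emptyset).
\]
\end{corollary}

\begin{proof}
Take $c=\theta r$, so that $c^*-2\delta<0$, and let $\lambda>c^*-2\delta$. If $\lambda>\Lambda$, Lemma \ref{dual}(a) and \eqref{mart} give
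\[
1\le Ee^{\theta\int_0^Tr_t\,dt}\le g(i)e^{\lambda T}
\]
for all $T$, in every $1$-play following $\bar v_1$. In particular $\Lambda\ge0$. If $\lambda<\Lambda$, the same expectation is at least $e^{\lambda T}f(i)/\|f\|$ in every $1$-play following $\bar v_2$. Let $\lambda\to\Lambda$ from both sides.
\end{proof}

\section{Analysis of Nonlinear Cost Criterion}

In this section we assume (A2). We first say what is meant by a solution of \eqref{system}. Let $\mathcal W$ be the class of Lipschitz functions $w=(w_j)_{j\in C}$ on $[0,T)\times\mathbb R^d$ such that $|w_j(t,x)-\Phi(x)|$ is at most a constant times $\int_t^\infty k$. This bound expresses the terminal condition.

\begin{definition}\label{visc}
Let $w\in\mathcal W$. Consider a triple $(i,A,Z)$, a point $z=(t,x)$ with $0<t<T$, and $(q,p)\in\mathbb R\times\mathbb R^d$. Put
\[
c=k(t)\,p\cdot r,\qquad \chi(t',x')=w_i(z)+q(t'-t)+p\cdot(x'-x).
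\]
We call $w$ a \emph{subsolution} if $q+\Lambda(c;i,A,Z)\ge0$ whenever
\begin{equation}\label{above}
\begin{aligned}
w_j(z)&<w_i(z)&&\text{for }j\in Z,\\
w_j(z')&\le\chi(z')+o(|z'-z|)&&\text{for }j\in C\setminus(A\cup Z).
\end{aligned}
\end{equation}
We call $w$ a \emph{supersolution} if $q+\Lambda(c;i,A,Z)\le0$ whenever
\begin{equation}\label{below}
\begin{aligned}
w_j(z)&>w_i(z)&&\text{for }j\in A,\\
w_j(z')&\ge\chi(z')+o(|z'-z|)&&\text{for }j\in C\setminus(A\cup Z).
\end{aligned}
\end{equation}
A \emph{solution} of \eqref{system} is a function which is both.
\end{definition}

\begin{lemma}\label{comp}
If $u\in\mathcal W$ is a subsolution and $w\in\mathcal W$ is a supersolution, then $u\le w$.
\end{lemma}

\begin{proof}
Suppose that $u_l(z_0)-w_l(z_0)=4m>0$ for some $l$ and $z_0=(t_0,x_0)$. By continuity we may take $t_0>0$. Choose $t_0<T_1<T_2<T$ such that $u-w\le m$ for $t\ge T_1$, and put $\eta=mt_0$. For small $\epsilon>0$, maximize
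\[
u_j(z)-w_j(z')-\frac{|z-z'|^2}{2\epsilon}-\frac\eta t-\epsilon\sqrt{1+|x|^2}
\]
over $j\in C$, $z=(t,x)\in(0,T_2]\times\mathbb R^d$ and $z'=(t',x')\in[0,T_2]\times\mathbb R^d$. Since $u-w$ is bounded and $w$ is Lipschitz, the maximum is attained, say at $(i,z,z')$. It is at least $2m$.

Comparing with $(i,z,z)$ gives $|z-z'|=O(\epsilon)$. It follows that $t<T_1$ and that $\eta/t$ is bounded. So for small $\epsilon$, both $t$ and $t'$ lie in a fixed compact subset of $(0,T_2)$. Put
\[
(q',p')=\frac{z-z'}\epsilon,\qquad q=q'-\frac\eta{t^2},\qquad p=p'+\frac{\epsilon x}{\sqrt{1+|x|^2}} .
\]

Let $a_j=u_j(z)-u_i(z)$ and $a_j'=w_j(z')-w_i(z')$. By maximality, $a_j\le a_j'$. Set
\[
A=\{j:a_j'>0\},\qquad Z=\{j:a_j<0\}\setminus A .
\]
If $j\in C\setminus(A\cup Z)$, then $0\le a_j\le a_j'\le0$. Thus $a_j=a_j'=0$, and $(j,z,z')$ is also a maximizer. Consequently $u$ satisfies \eqref{above} at $z$ with $(q,p)$, and $w$ satisfies \eqref{below} at $z'$ with $(q',p')$, \emph{for the same triple}. Therefore
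\[
q'+\Lambda(k(t')p'\cdot r;i,A,Z)\le0\le q+\Lambda(k(t)p\cdot r;i,A,Z).
\]
The first eigenvalue is finite, so \eqref{lipL} yields
\[
\eta/T_2^2\le q'-q\le\|r\|\,|k(t)p-k(t')p'| .
\]
Since $p'$ is bounded and $k$ is uniformly continuous on $[0,T_2]$, the right side tends to $0$ with $\epsilon$. This is a contradiction.
\end{proof}

We next record the regularity of $w^\pm$. For $z=(t,x)$ and $z'=(t',x')$, write $z\preceq z'$ if $t\le t'$ and $x'-x\in(\int_t^{t'}k)K$.

\begin{lemma}\label{reg}
Along every path,
\begin{align}
|\Phi(X_z)-\Phi(X_{z'})|&\le\theta|x-x'|+\theta\|r\|\,|t-t'|,\label{lip1}\\
|\Phi(X_z)-\Phi(X_{z'})|&\le R\,(t'-t)\qquad\text{if }z\preceq z'.\label{lip2}
\end{align}
The functions $w^\pm$ belong to $\mathcal W$. If either of them satisfies \eqref{above} or \eqref{below}, then
\begin{equation}\label{gap}
-q>c^*-2\delta .
\end{equation}
\end{lemma}

\begin{proof}
For $t\le t'$ we have
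\[
X_z-X_{z'}=x-x'+\int_0^\infty\big(k(t+s)-k(t'+s)\big)r_s\,ds .
\]
The weight in the integral is nonnegative and has total mass $\int_t^{t'}k\le t'-t$. So the integral lies in $(\int_t^{t'}k)K$. This proves \eqref{lip1} and \eqref{lip2}. Also $|\Phi(X_z)-\Phi(x)|\le\theta\|r\|\int_t^\infty k$. The set of plays following a given strategy does not depend on $z$. Hence all three bounds pass to $w_j^\pm$, and $w^\pm\in\mathcal W$.

For $y\in K$ and small real $h$, let $z(h)=(t+h,\,x+y\int_t^{t+h}k)$. Then
\[
|w_i^\pm(z(h))-w_i^\pm(z)|\le R|h|,\qquad
\chi(z(h))-\chi(z)=h\,(q+k(t)p\cdot y)+o(h).
\]
Let $h\uparrow0$ in the case of \eqref{above}, and $h\downarrow0$ in the case of \eqref{below}. In both cases $q+k(t)p\cdot y\le R$. Hence $q+c^*\le R<2\delta$.
\end{proof}

The next lemma allows a player to restart at a stopping time $\tau'$. We write $X_z'$ for the functional $X_z$ computed from the path shifted by $\tau'$.

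\begin{lemma}\label{restart}
Let $G\subset[0,\infty)\times\mathbb R^d$ be compact and let $\epsilon>0$. There are $\alpha_0>0$ and a Borel map $\sigma$ from $G\times C$ to a finite set of finite-phase strategies of player 1, with the following property.

Let $\alpha<\alpha_0$. In an $\alpha$-play, let $\tau'$ be a finite stopping time with $Y(\tau')\in C$, and let $\zeta$ be an $\mathcal F_{\tau'}$-measurable point of $G$. If player 1 follows $\sigma(\zeta,Y(\tau'))$ after $\tau'$, then
\[
\alpha\ln E\big[e^{\Phi(X'_\zeta)/\alpha}\,\big|\,\mathcal F_{\tau'}\big]\le w^+_{Y(\tau')}(\zeta)+\epsilon .
\]
The same holds for player 2, with the lower bound $w^-_{Y(\tau')}(\zeta)-\epsilon$.
\end{lemma}

\begin{proof}
Partition $G$ into finitely many Borel sets $G_n$, on each of which the right side of \eqref{lip1} is at most $\epsilon/3$. Pick $z_n\in G_n$. For each $n$ and $j\in C$, choose a strategy that guarantees $J_\alpha(z_n)\le w_j^+(z_n)+\epsilon/3$ from $j$ for all small $\alpha$. Let $\sigma$ equal this strategy on $G_n\times\{j\}$. One $\alpha_0$ serves all these finitely many choices.

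Condition on any event of $\mathcal F_{\tau'}$ which has positive probability and is contained in $\{\zeta\in G_n,\,Y(\tau')=j\}$. The shifted process is then an $\alpha$-play from $j$ that follows the chosen strategy. So the bound at $z_n$ holds conditionally on $\mathcal F_{\tau'}$. Replacing $z_n$ by $\zeta$ changes each side by at most $\epsilon/3$. The proof for player 2 is identical.
\end{proof}

In the next two proofs we use the path
\[
z_s=\Big(t+s,\ x+\int_0^sk(t+u)\,r_u\,du\Big).
\]
If $\tau\le\tau'$, then $z_\tau\preceq z_{\tau'}$ and $X_z=X'_{z_{\tau'}}$. So \eqref{lip2} gives
\begin{equation}\label{shift}
|\Phi(X_z)-\Phi(X'_{z_\tau})|\le R\,(\tau'-\tau).
\end{equation}
With $c$ and $\chi$ as in Definition \ref{visc}, the continuity of $k$ gives
\begin{equation}\label{taylor}
\chi(z_h)=w_i(z)+\int_0^h(q+c_s)\,ds+o(h),
\end{equation}
uniformly over all paths.

\begin{lemma}\label{sub}
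The function $w^+$ is a subsolution.
\end{lemma}

\begin{proof}
Suppose that $w=w^+$ satisfies \eqref{above} and that $q+\Lambda(c;i,A,Z)<0$. By \eqref{gap}, there is $\eta>0$ such that $\lambda=-q-\eta$ exceeds both $\Lambda(c;i,A,Z)$ and $c^*-2\delta$. Take $g$ and $\bar v_1$ from Lemma \ref{dual}(a).

For $h>0$, let $\tau$ be the minimum of $h$ and the hitting time of $Z$. Let $\tau'$ be as in \eqref{return}. Starting from $i$, player 1 uses $\bar v_1$ up to $\tau'$. The chain does not visit $Z$ before $\tau'$, so it stays in $\{g<\infty\}$ on $[0,\tau']$. Hence $Y(\tau')\notin A$ almost surely.

We claim that, if $h$ is small enough, every path with $Y(\tau')\notin A$ satisfies
\begin{equation}\label{gain1}
w_{Y(\tau')}(z_\tau)\le w_i(z)+\int_0^\tau(c_s-\lambda)\,ds-\frac{\eta h}2 .
\end{equation}
If $Y(\tau')\in Z$, the left side is below $w_i(z)$ by a fixed amount, while the right side is $w_i(z)+O(h)$. Otherwise $\tau=h$ and $Y(\tau')\in C\setminus(A\cup Z)$. Then \eqref{gain1} follows from \eqref{above}, \eqref{taylor} and $q=-\lambda-\eta$. Fix such an $h$. It does not depend on $\alpha$.

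Apply Lemma \ref{restart} with $\epsilon=\eta h/4$ and a compact set containing all possible $z_\tau$. At time $\tau'$, let player 1 switch to $\sigma(z_\tau,Y(\tau'))$. This defines a finite-phase strategy. For $\alpha<\alpha_0$ and every $\alpha$-play following it,
\begin{align*}
Ee^{\Phi(X_z)/\alpha}
&\le E\exp\Big(\frac{w_{Y(\tau')}(z_\tau)+\epsilon+R(\tau'-\tau)}\alpha\Big)\\
&\le e^{(w_i(z)-\epsilon)/\alpha}\,E\Big[e^{\frac1\alpha\int_0^\tau(c_s-\lambda)ds}\,W(Y(\tau))\Big]\\
&\le e^{(w_i(z)-\epsilon)/\alpha}\,g(i).
\end{align*}
The first line uses \eqref{shift} and Lemma \ref{restart}. The second uses \eqref{gain1}, \eqref{return} and $R<2\delta$. The third uses $W\le g$ and \eqref{mart}. Thus $w_i^+(z)\le w_i^+(z)-\epsilon$, a contradiction.
\end{proof}

\begin{lemma}\label{super}
The function $w^-$ is a supersolution.
\end{lemma}

\begin{proof}
Suppose that $w=w^-$ satisfies \eqref{below} and that $q+\Lambda(c;i,A,Z)>0$. Choose $\eta>0$ with $\lambda=-q+\eta<\Lambda(c;i,A,Z)$. By \eqref{gap}, $\lambda>c^*-2\delta$. Take $f$ and $\bar v_2$ from Lemma \ref{dual}(b), normalized so that $\|f\|=1$.

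Let $\tau$ be the minimum of $h$ and the hitting time of $A$. Let $\tau'$ be as in \eqref{return}. Player 2 uses $\bar v_2$ up to $\tau'$. If $h$ is small enough, every path with $Y(\tau')\notin Z$ satisfies
\begin{equation}\label{gain2}
w_{Y(\tau')}(z_\tau)\ge w_i(z)+\int_0^\tau(c_s-\lambda)\,ds+\frac{\eta h}2 .
\end{equation}
For $Y(\tau')\in A$, this follows from the strict inequality in \eqref{below}. Otherwise $\tau=h$, and it follows from \eqref{below} and \eqref{taylor}. Fix such an $h$.

For $N>0$, consider the event $B=\{\tau'\le\tau+\alpha N,\ Y(\tau')\notin Z\}$. We show that, for suitable $N$ and $\kappa>0$ not depending on $\alpha$,
\begin{equation}\label{reach}
P(B\mid\mathcal F_\tau)\ge\kappa f(Y(\tau)).
\end{equation}
On $[\tau,\tau')$ the chain is outside $A$. Apply \eqref{mart} to $f$ between $\tau$ and $\tau'\wedge(\tau+\alpha N)$. Since $f=0$ on $Z$,
\[
f(Y(\tau))\le e^{|c^*-\lambda|N}P(B\mid\mathcal F_\tau)
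+e^{(c^*-\lambda)N}P(\tau'>\tau+\alpha N\mid\mathcal F_\tau).
\]
By \eqref{return}, the last term is at most $e^{(c^*-\lambda-2\delta)N}W(Y(\tau))$. The exponent is negative and $f$ has finite support. So for large $N$ this term is at most $f(Y(\tau))/2$ whenever $f(Y(\tau))>0$. This proves \eqref{reach}.

At $\tau'$, let player 2 switch to the strategy $\sigma(z_\tau,Y(\tau'))$ of Lemma \ref{restart}, with $\epsilon=\eta h/4$. For $\alpha<\alpha_0$, we obtain from \eqref{shift}, \eqref{gain2}, \eqref{reach} and \eqref{mart} that
\begin{align*}
Ee^{\Phi(X_z)/\alpha}
&\ge e^{-RN}E\Big[I_B\exp\Big(\frac{w_{Y(\tau')}(z_\tau)-\epsilon}\alpha\Big)\Big]\\
&\ge\kappa e^{-RN}e^{(w_i(z)+\epsilon)/\alpha}\,E\Big[e^{\frac1\alpha\int_0^\tau(c_s-\lambda)ds}f(Y(\tau))\Big]\\
&\ge\kappa e^{-RN}e^{(w_i(z)+\epsilon)/\alpha}f(i).
\end{align*}
Thus $w_i^-(z)\ge w_i^-(z)+\epsilon$, a contradiction.
\end{proof}

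We can now prove the main theorem.

\begin{theorem}\label{main}
Assume (A1) and (A2). Then $w^+=w^-$, and this function $w$ is the unique solution of \eqref{system} in $\mathcal W$. It also satisfies \eqref{system} pointwise almost everywhere.

In particular, let $i\in C$, $z$ and $\epsilon>0$ be given. Each player has a finite-phase strategy, not depending on $\alpha$, which guarantees $w_i(z)$ within $\epsilon$ for the cost $J_\alpha(z)$, for all small $\alpha$ and whatever the opponent does.
\end{theorem}

\begin{proof}
Lemmas \ref{comp}, \ref{sub} and \ref{super} give $w^+\le w^-$, and the reverse inequality always holds. So $w$ is a solution, and it is unique by Lemma \ref{comp}. The statement on strategies is the definition of $w^\pm$.

Since $w$ is Lipschitz, at almost every $z$ all its components are differentiable, and components with equal values have equal derivatives. At such a point take $A=\{j:w_j(z)>w_i(z)\}$ and $Z=\{j:w_j(z)<w_i(z)\}$, and let $(q,p)$ be the derivative of $w_i$. Then \eqref{above} and \eqref{below} both hold, which gives \eqref{system} at $z$.
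\end{proof}

\begin{remark}\label{rem}
Take any two classes of strategies which contain the finite-phase ones and in which every pair generates a play. By Theorem \ref{main}, the upper and lower values of $J_\alpha(z)$ over these classes both converge to $w_i(z)$.

For fixed $z$, the variable $X_z$ stays in a compact set. The equality $w^+(z)=w^-(z)$ is therefore preserved under locally uniform limits of $\Phi$. Hence it also holds when $R=2\delta$. If $S$ is finite, it holds for every continuous $\Phi$.
\end{remark}

\begin{corollary}\label{irr}
If the game is irreducible, then $w_i$ does not depend on $i$. It is a viscosity solution, in the usual sense, of the terminal value problem for
\[
\partial_tw+\Lambda(k(t)\nabla_xw\cdot r;i,\emptyset,\emptyset)=0 .
\]
\end{corollary}

\begin{proof}
If $A\ne\emptyset$, then $\Lambda(c;i,A,\emptyset)=\infty$. Otherwise Lemma \ref{dual}(a) would give a stationary strategy under which $A$ is never reached from $i$. Now take a point where \eqref{system} holds, and choose $i$ with $w_i$ minimal there. The eigenvalue in \eqref{system} is finite, so no $w_j$ exceeds $w_i$. Thus the components agree almost everywhere, and hence everywhere. Finally take $A=Z=\emptyset$ in Definition \ref{visc}.
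\end{proof}

\section{Analysis of Discounted Cost Criterion}

In this section $d=1$ and $r\ge0$. For $y\in\mathbb R^C$, put $A_i(y)=\{j:y_j>y_i\}$ and $Z_i(y)=\{j:y_j<y_i\}$.

\begin{theorem}\label{disc}
Assume (A1) and $\Theta\|r\|<2\delta$; for finite $S$, any $\Theta>0$ is allowed. There is a unique Lipschitz function $\omega:[0,\Theta]\to\mathbb R^C$ such that $\omega(0)=0$ and
\begin{equation}\label{ode}
\theta\,\frac{d\omega_i}{d\theta}(\theta)=\Lambda\big(\theta r;\,i,\,A_i(\omega(\theta)),\,Z_i(\omega(\theta))\big),\qquad i\in C,
\end{equation}
for almost every $\theta$. For every $\theta\in(0,\Theta]$ and $i\in C$,
\[
\lim_{\alpha\to0}\alpha\beta(\alpha,\theta,i)=\frac{\omega_i(\theta)}\theta .
\]
If the game is irreducible, this limit equals $\theta^{-1}\int_0^\theta\rho(s,i)\,ds$.
\end{theorem}

\begin{proof}
Take $k(t)=e^{-t}$ and $\Phi(x)=\Theta x$. Then (A2) holds. With $\theta=\Theta e^{-t}$ we have $\Phi(X_{(t,x)})=\Theta x+\theta X_{(0,0)}$. Playing finite-phase strategies against the saddle point strategies of \cite{GKP}, we find
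\[
w_i^-(t,x)-\Theta x\le\liminf_{\alpha\to0}\alpha\theta\beta(\alpha,\theta,i)
\le\limsup_{\alpha\to0}\alpha\theta\beta(\alpha,\theta,i)\le w_i^+(t,x)-\Theta x .
\]
By Theorem \ref{main}, the limit $\omega_i(\theta)=\lim_\alpha\alpha\theta\beta(\alpha,\theta,i)$ exists, and
\[
w_i(t,x)=\Theta x+\omega_i(\Theta e^{-t}).
\]
Since $0\le X_{(0,0)}\le\|r\|$, the function $\omega_i$, extended by $\omega_i(0)=0$, is Lipschitz with constant $\|r\|$. Equation \eqref{system} now becomes \eqref{ode}. The formula for irreducible games follows from Corollaries \ref{irr} and \ref{erg}.

Let $\tilde\omega$ be another solution, and put $m=\max_i(\omega_i-\tilde\omega_i)$. For almost every $\theta$ we have $m'=\omega_i'-\tilde\omega_i'$, where $i$ attains the maximum. For this $i$ and all $j$, $\omega_j-\omega_i\le\tilde\omega_j-\tilde\omega_i$. Hence $A_i(\omega)\subset A_i(\tilde\omega)$ and $Z_i(\omega)\supset Z_i(\tilde\omega)$. The monotonicity of $\Lambda$ gives $m'\le0$. Thus $\omega\le\tilde\omega$, and equality follows by symmetry.
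\end{proof}

\begin{remark}
The risk-neutral analogue of Theorem \ref{disc} is false. Vigeral \cite[Theorem 3]{Vig} constructs a discrete time game with four states, compact action sets and continuous data, whose normalized discounted value $v_\lambda$ has no limit as $\lambda\to0$. If $P$ is its transition law, take the rate matrix $P-I$. The normalized risk-neutral $\alpha$-discounted value $v$ of the resulting game solves $(1+\alpha)v=\operatorname{val}[\alpha r+Pv]$. So it equals $v_{\alpha/(1+\alpha)}$ and diverges. For the same game, Theorem \ref{disc} gives convergence at every $\theta>0$.
\end{remark}

Without irreducibility, the ergodic values do not determine the discounted limit, even if they are known for all states and all risk parameters.

\begin{example}
Let $S=\{1,2,3\}$. State 3 is absorbing and has cost $0$. State 2 has cost $6$ and jumps to 3 at rate $8$. In game I, state 1 has cost $4$ and jumps to 2 at rate $4$. In game II, player 1 has a second action at state 1, with cost $3$ and rate $2$. Put
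\[
\ell_3=0,\qquad\ell_2=6\theta-8,\qquad
\ell_1=\begin{cases}4\theta-4&\text{in game I},\\ \min(4\theta-4,\,3\theta-2)&\text{in game II}.\end{cases}
\]
Suppose that $A$ contains no state after $i$. Then $\Lambda(\theta r;i,A,Z)$ is the largest $\ell_j$ among the states $j\ge i$ visited before $Z$. Indeed, $g$ must be finite at these states, which forces $\lambda\ge\ell_j$. Conversely, one can take $g$ rapidly decreasing along the chain up to its entrance in $Z$, and infinite elsewhere.

Hence $\theta\rho(\theta,i)=\max_{j\ge i}\ell_j$. The two versions of $\ell_1$ agree for $\theta\le2$, and both are at most $\ell_2$ for $\theta\ge2$. So the two games have the same $\rho(\theta,i)$ for all $\theta$ and $i$.

On $[0,5/2]$, put $\omega_j(\theta)=\int_0^\theta\ell_j(s)^+\,ds/s$. All three functions vanish on $[0,1]$, and $\omega_2>\omega_3$ exactly when $\theta>4/3$. The difference $\omega_1-\omega_2$ increases on $[1,2]$ and then decreases. At the right endpoint, $\omega_2(5/2)=7-8\ln\frac{15}8\approx1.971$ and
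\[
\omega_1(5/2)=\begin{cases}6-4\ln\frac52\approx2.335&\text{in game I},\\[2pt]
\frac{11}2-2\ln5\approx2.281&\text{in game II}.\end{cases}
\]
So $\omega_1>\omega_2$ on $(1,5/2]$, and $\omega$ solves \eqref{ode}. The two games therefore have different discounted limits. The formula for irreducible games fails in both, since $\int_0^{5/2}\rho(s,1)\,ds\approx2.442$.
\end{example}

By Remark \ref{rem}, $\alpha\beta(\alpha,\theta,i)$ converges whenever $\theta\|r\|\le2\delta$. This bound cannot be improved, even without controls.

\begin{example}
Let $\theta>2\delta$. Choose $\mu>\theta$ so large that $a=\mu/(\mu-2\delta)$ satisfies $\mu\ln a<\theta$. Let $S=\{o,0,1,2,\dots\}$. The state $0$ is absorbing, and each $n\ge1$ jumps to $n-1$ at rate $\mu$. The state $o$ jumps to $n_m=m!$ at rate $p_m=2^{-m}a^{-n_m}$, for $m\ge1$. The cost is $1$ at the states $n\ge1$ and $0$ elsewhere. Then $\|r\|=1$, and (A1) holds with $C=\{o,0\}$, $W(o)=1$ and $W(n)=a^n$.

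Let $\tau_n$ be the travel time from $n$ to $0$. It is a sum of $n$ independent exponential variables of rate $\mu$. Fix $y>0$ and take $\alpha=\mu y/n_m$. Then $\alpha\tau_{n_m}\to y$ in probability. Keeping only the jump from $o$ to $n_m$, we get
\[
\liminf_{m\to\infty}\alpha\theta\beta(\alpha,\theta,o)\ge\theta(1-e^{-y})-\mu y\ln a ,
\]
which is positive for small $y$. On the other hand, for every $\alpha$ and $m$,
\[
1\le e^{\theta\beta(\alpha,\theta,o)}\le\Big(\frac\mu{\mu-\theta}\Big)^{n_m}+\frac{a^{-n_{m+1}}e^{\theta/\alpha}}{\sum_lp_l}.
\]
Along $\alpha=(n_mn_{m+1})^{-1/2}$, this gives $\alpha\beta(\alpha,\theta,o)\to0$. So the limit does not exist.
\end{example}

\section{Analysis of Loss Probability Criterion}

Let $S$ be finite and $d=1$. Fix the initial state $i$ and write $X=X_{(0,0)}$. The players now minimize and maximize $P(X\ge a)$. Define $\gamma^+(a)$ and $\gamma^-(a)$ in the same way as $w_i^+$ and $w_i^-$, with $\alpha\ln P(X\ge a)$ in place of $J_\alpha(z)$.

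Let $w^{a,n}$ be the solution of \eqref{system} for $\Phi_{a,n}(x)=-n(a-x)^+$. It is nonincreasing in $a$ and in $n$. Put
\[
\mathcal I(a)=-\lim_{n\to\infty}w_i^{a,n}(0,0)\in[0,\infty].
\]

\begin{theorem}
For every $a$,
\[
-\mathcal I(a+)\le\gamma^-(a)\le\gamma^+(a)\le-\mathcal I(a).
\]
Hence the minimax probability of a loss of at least $a$ has the exponential rate $\mathcal I(a)$, for all but countably many $a$. If the game is irreducible, $r\ge0$ and $k=I_{[0,1)}$, then
\[
\mathcal I(a)=\sup_{\theta>0}\theta\,\big(a-\rho(\theta,i)\big).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{main} and $P(X\ge a)\le Ee^{\Phi_{a,n}(X)/\alpha}$.

For the lower bound, let $a'>a$ with $\mathcal I(a')<\infty$, and let $\epsilon>0$. Choose $n$ with $n(a'-a)>\mathcal I(a')+\epsilon$. By Theorem \ref{main}, player 2 has a finite-phase strategy under which, for all small $\alpha$,
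\[
e^{-(\mathcal I(a')+\epsilon)/\alpha}\le Ee^{\Phi_{a',n}(X)/\alpha}\le P(X\ge a)+e^{-n(a'-a)/\alpha}.
\]
Thus $\gamma^-(a)\ge-\mathcal I(a')-\epsilon$. Let $\epsilon\downarrow0$ and $a'\downarrow a$. The monotone function $\mathcal I$ has at most countably many discontinuities.

For the last statement we use Hopf's formula \cite{BE}. If $F$ is continuous and $u_0$ is convex and Lipschitz, with conjugate $u_0^*$, then the viscosity solution of $u_s+F(u_x)=0$, $u(0,\cdot)=u_0$, is
\[
u(s,x)=\sup_p\{px-u_0^*(p)-sF(p)\}.
\]
By Corollary \ref{irr}, this applies to $u(s,x)=-w^{a,n}(1-s,x)$, with $F(p)=\Lambda(-pr;i,\emptyset,\emptyset)$ and $u_0(x)=\max_{0\le\theta\le n}\theta(a-x)$. Using Corollary \ref{erg} and \eqref{lipL}, we get
\[
-w_i^{a,n}(0,0)=\sup_{0<\theta\le n}\theta\,(a-\rho(\theta,i)).
\]
Let $n\to\infty$.
\end{proof}

\section{Conclusions}

Zero-sum games for continuous time Markov chains satisfy a Laplace principle whatever their communication structure. For a finite state space nothing is needed beyond compactness and continuity. For a countable one, the Lyapunov condition and a sharp small cost condition suffice. The link between the discounted and ergodic games of \cite{GKP} is equation \eqref{ode}. It involves the eigenvalues of games with forbidden and killing states, and these cannot be replaced by the ergodic values of the original game.

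We have not treated unbounded rates, discrete time, or the speed of convergence. For nonlinear $\Phi$ we have shown that the upper and lower values agree in the limit, but not that they agree for each fixed $\alpha$.

\end{document}
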